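# Limits of reformulation and convexification for branch-and-bound in polynomial binary optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial in $n$ binary variables is commonly minimized by adding auxiliary variables, convexifying the resulting model, and running branch-and-bound. We prove lower bounds for this process as a whole. Consider any reformulation whose variables and constraints do not depend on the coefficients of the polynomial. Suppose that it has at most $2^{cn}$ variables, and that its convex relaxations have total degree at most $2^{cn}$ and only tighten as the domain shrinks; here $c>0$ is a small absolute constant. Linear, semidefinite, hyperbolic and exponential-cone constraints are allowed. The tree, and a convex quadratic expression of the objective at each node, may be chosen optimally for every instance. If branching takes place on $\nu$ of the variables, then almost all members of an explicit family of quadratic polynomials require more than $2^{cn/\log \nu}$ leaves. For reformulations of polynomial size, this is $2^{\Omega(n/\log n)}$. For quadratization schemes of polynomial size, which may even depend on the instance, we obtain the bound $2^{n-O(\log^2 n)}$ for linearization and for quadratic convex reformulation.

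**Keywords:** polynomial binary optimization; reformulation; convexification; branch-and-bound; lower bounds.

## 1 Introduction

This paper is about the problem

$$(\mathrm P)\qquad \min\{f(x): x\in\{0,1\}^n\},$$

where $f$ is a polynomial. Crama, Elloumi, Lambert and Rodríguez-Heck [5] organize a large class of exact methods for (P) into three phases. A quadratization scheme selects auxiliary variables. Constraints or penalties [1, 26] then tie them to the original variables. Finally, the model is made convex, by linearization or by the quadratic convex reformulations QCR [2] and PQCR [9]. The outcome is solved by branch-and-bound.

The experiments in [5] show that these choices cannot be judged by the root bound alone: a weak relaxation followed by branching is sometimes much faster than a nearly exact one. The underlying question is therefore whether *some* combination of auxiliary variables, convexification and branching rule is efficient on all instances.

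Lower bounds on extended formulations do not answer this question, because the tree adapts to the objective function. This can save an exponential factor.

**Example 1.** For $A\subseteq[n]$, let $f_A=(1-\sum_{i\in A}x_i)^2$. A linear extended formulation that proves $f_A\ge0$ for every $A$ has size $2^{\Omega(n)}$ [11]. Now take the standard linearization, and branch on the variables of $A$ one after the other, stopping as soon as one of them equals 1. There are $|A|+1$ leaves, and the LP bound is nonnegative at each of them.

**Our contribution.** We give a negative answer for the following class of methods. The auxiliary variables are arbitrary real functions of $x$. The relaxations are arbitrary convex sets of moderate algebraic degree, which only tighten as the domain shrinks. Both are chosen independently of the coefficients of $f$, as is the case for the schemes of [5]. The branching decisions and the convex quadratic objective used at each node may depend on $f$ in any way.

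Theorem 2 shows that every such method with polynomially many branching variables needs $2^{\Omega(n/\log n)}$ leaves, even if its relaxations have size $2^{cn}$. This holds for quadratic polynomials, hence in every higher degree. It holds for almost all instances of a simple family, and already for certifying an exponentially small fraction of the optimal value. To our knowledge, no superpolynomial bound on tree size that is valid for all formulations has been published, even for linear ones.

When the auxiliary variables are monomials, Theorem 9 gives a sharper bound on a single instance. No scheme of polynomial size, even one designed for that instance, saves more than a factor $2^{O(\log^2 n)}$ over complete enumeration.

The results do not cover cutting planes or dense disjunctions computed from the coefficients of $f$.

**Outline of the paper.** Section 2 discusses earlier work, defines the model and states the main theorem. Its proof has three steps, which occupy Sections 3, 4 and 5. Section 6 treats quadratization schemes, and Section 7 lists open questions.

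## 2 Literature review and basic concepts

### 2.1 Lower bounds for branch-and-bound

Jeroslow [19] and Chvátal [4] proved exponential lower bounds for branching on variables in knapsack problems. Our instances, like Jeroslow's, rest on a parity obstruction. Lower bounds for general disjunctions were obtained in [6, 7, 13]. Each of these results concerns a specified linear formulation, and leaves open the possibility that another formulation of the same problem has small trees.

### 2.2 Lower bounds for extended formulations

A second line of work considers all formulations, but no branching. For quadratic binary optimization, exact linear formulations have exponential size [11], and exact semidefinite formulations have superpolynomial size [22]. Exponential or nearly exponential semidefinite bounds have recently been proved for several problems [10, 20, 23]. Obstructions based on algebraic degree or facial structure appear in [14, 27]. Hyperbolic constraints are strictly more expressive than semidefinite ones [24].

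For mixed-integer linear formulations, lower bounds on the number of integer variables are given in [3, 16]. They do not bound the size of the trees, since a model with many integer variables may need little branching.

### 2.3 Reformulations, convexifications and trees

Logarithms are in base 2 unless indicated otherwise. The *density* of a subset of a finite set is its relative size.

**Definition 1 (Reformulation).** A *reformulation* with $N$ variables is a map $z:\{0,1\}^n\to\mathbb R^N$ with $z_i(x)=x_i$ for $i\le n$, together with an integer $\nu$ such that $n\le\nu\le N$. The coordinates $z_1,\dots,z_\nu$ are the *branching variables*.

**Definition 2 (Convexification).** A *convexification* assigns to each $X\subseteq\{0,1\}^n$ a convex set $C(X)\subseteq\mathbb R^N$ containing $z(X)$, in such a way that $X'\subseteq X$ implies $C(X')\subseteq C(X)$. The *bound* for $f$ on $X$ is

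$$\beta_f(X)\triangleq\sup_G\ \inf_{z\in C(X)}G(z),$$

where $G$ ranges over the convex polynomials of degree at most 2 such that $G(z(x))=f(x)$ for all $x\in X$.

It follows from the definition that

$$X'\subseteq X\quad\Longrightarrow\quad\beta_f(X')\ge\beta_f(X).\tag{1}$$

**Definition 3 (Branch-and-bound tree).** A *tree* is a rooted binary tree with a set $X(v)\subseteq\{0,1\}^n$ at each node $v$. The root carries $\{0,1\}^n$. At an inner node, an index $i\le\nu$ and a real number $\theta$ are chosen, and $X(v)$ is divided between the two children according to whether $z_i(x)\le\theta$ or $z_i(x)>\theta$. The *value* of the tree for $f$ is the smallest bound $\beta_f(X(v))$ at a leaf $v$.

A tree solves (P) only if its value reaches the minimum of $f$. We measure the complexity of the relaxations as follows.

**Definition 4 (Crossing number).** Let $\chi\ge1$. A set $C\subseteq\mathbb R^N$ has *crossing number at most $\chi$* if, for every $k\ge1$ and every polynomial curve $\gamma:\mathbb R\to\mathbb R^N$ of degree at most $k$, the set $\gamma^{-1}(C)$ is a union of at most $\chi k$ intervals. Points count as intervals. A convexification has crossing number at most $\chi$ if all its sets do.

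**Proposition 1.** *The crossing number is at most:*

1. *$\Delta+1$ for a Boolean combination of polynomial equations and inequalities whose degrees sum to $\Delta$;*
2. *$\Delta+1$ for an affine preimage of a closed hyperbolicity cone of degree $\Delta$, in particular for a linear matrix inequality of order $\Delta$;*
3. *$13$ for an affine preimage of the exponential cone;*
4. *$\chi_1+\chi_2$ for the intersection of two sets with crossing numbers at most $\chi_1$ and $\chi_2$.*

*Proof.* Affine maps do not increase the degree of a curve, so we may ignore them.

In case 1, the defining polynomials that do not vanish identically on $\gamma$ have at most $\Delta k$ zeros on it. Membership is constant between consecutive zeros, which gives at most $\Delta k+1$ intervals.

In case 2, let $h$ be hyperbolic in direction $e$. The cone consists of the points $z$ for which the roots of $\lambda\mapsto h(\lambda e-z)$, which are all real, are nonnegative. Write $h(\lambda e-\gamma(t))=\sum_i c_i(t)\lambda^i$, and let $i$ be the least index with $c_i\not\equiv0$. The polynomial $c_i$ has at most $\Delta k$ zeros. Between them, exactly $i$ roots vanish and the others vary continuously, so membership is again constant.

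In case 3, the cone is the closure of $\{z: z_1,z_2>0,\ \ln(z_1/z_2)\ge z_3/z_2\}$. The derivative of $\ln(\gamma_1/\gamma_2)-\gamma_3/\gamma_2$ has a numerator of degree at most $3k$. Cut the line at the zeros of this numerator and of $\gamma_1,\gamma_2,\gamma_3$, ignoring identically zero polynomials. There are at most $6k$ cuts. On each open piece, membership is constant or is decided by a monotone function. This gives at most $12k+1$ intervals.

Claim 4 is immediate. □

**Example 2.** Take a mixed-integer convex model whose continuous relaxation $C$ has crossing number at most $\chi$, and let $z(x)$ be the feasible point representing $x$. Put $C(X)=C\cap B(X)$, where $B(X)$ is the smallest box containing $z(X)$. This is a convexification with crossing number at most $\chi+2N+1$. The relaxation that a solver uses at node $v$ contains $C(X(v))$.

All the three-phase methods of [5] fit this description. Their constraints depend only on the scheme. Their penalties, and the terms added by QCR or PQCR, vanish at the points $z(x)$, so they are absorbed in the choice of $G$. Definition 2 even allows these terms to be reoptimized at every node. It also allows McCormick inequalities to be rebuilt on $B(X)$, as in spatial branch-and-bound. Any fixed pool of cutting planes can be included, and each inequality adds at most 2 to the crossing number.

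We now define the instances. Let

$$q=\lfloor n/10\rfloor,\quad p=n-q,\quad s=\lfloor p/4\rfloor,\quad K=\lfloor2^{q/10}\rfloor,\quad\mathcal K=\{0,\dots,K-1\}.$$

Write $x=(u,y)$ with $u\in\{0,1\}^p$ and $y\in\{0,1\}^q$. For $(\sigma,a,b)$ in the set $\mathcal I\triangleq\{0,1\}^p\times\mathcal K^q\times\mathcal K$, put

$$f_{\sigma,a,b}(x)\triangleq(2L(x)-2b-1)^2,\qquad L(x)=K(\langle\sigma,u\rangle-s)+\langle a,y\rangle.\tag{2}$$

We identify a triple with its polynomial. The coefficients have $O(n)$ bits. The minimum is at least 1, because all values are odd squares.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Fix a reformulation with $N\le2^{cn}$ variables, $\nu$ of which are branching variables, and a convexification with crossing number at most $2^{cn}$. Then, for all but a fraction $2^{-cn}$ of the instances in $\mathcal I$, every tree with at most $2^{cn/\log\nu}$ leaves has value at most $2^{-cn}$.*

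The proof runs as follows. If many instances have small trees of larger value, then a single large set $X$ lies within a leaf for many of them. For most of these instances, the averages of $z$ over suitable level sets $\{L=t\}$ in $X$ are very close to a polynomial curve of degree $O(n)$. This curve lies in $C(X)$ at integer values of $t$, and it must leave $C(X)$ at $t=b+\frac12$ whenever the instance with parameter $b$ receives a good bound. The crossing number limits how often this can happen.

Interpolation between level sets at a half-integer comes from the sum-of-squares lower bounds of Grigoriev [15] and Laurent [21]. In Sections 3–5, $n$ is assumed to be sufficiently large.

## 3 Step I: Finding a part common to many leaves

### 3.1 Removing the dependence on the instance

The next proposition combines tree balancing, as used for cutting-plane proofs in [17], with the product method of Impagliazzo and Williams [18] from communication complexity.

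**Proposition 3.** *Suppose that each instance in a nonempty set $\mathcal J$ is given a tree with at most $S$ leaves, and let $h=\lfloor\log_{3/2}S\rfloor$. There are sets $X\subseteq\{0,1\}^n$ and $\mathcal J'\subseteq\mathcal J$ with*

$$|X|\ge(4\nu)^{-h}2^n,\qquad|\mathcal J'|\ge(4\nu)^{-h}|\mathcal J|,$$

*such that the tree of every instance in $\mathcal J'$ has a leaf $v$ with $X\subseteq X(v)$.*

*Proof.* We maintain $X$, $\mathcal J'$ and, for each instance in $\mathcal J'$, a set of *candidate* leaves whose sets cover $X$. Initially $X=\{0,1\}^n$, $\mathcal J'=\mathcal J$, and all leaves are candidates. We perform $h$ rounds of the following operation.

For an instance with $m\ge2$ candidates, walk down from the root, always to a child with the larger number of candidates below it. Stop at the first node $v$ that has at most $2m/3$ candidates below it. This node has more than $m/3$ of them. For an instance with one candidate, let $v$ be the root.

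For each branching variable, fix an ordering of $X$ by nondecreasing value, and also take its reverse. This gives $2\nu$ orderings. Let $\ell=\lceil|X|/(4\nu)\rceil$, and let $T_i$ consist of the first $\ell$ points of the $i$-th ordering. Let $T_0$ be what remains of $X$ after deleting the first $\ell-1$ points of every ordering, so that $|T_0|\ge|X|/2$. The sets $T_0,\dots,T_{2\nu}$ do not depend on the instance, and each has at least $|X|/(4\nu)$ points.

For any node $v$, the set $X\setminus X(v)$ is a union of initial segments, one from each ordering. If the $i$-th segment has at least $\ell$ points, then $T_i\cap X(v)=\emptyset$. If no segment is that long, then $T_0\subseteq X(v)$. Hence every instance has an index $i$ for which $T_i$ is contained in $X(v)$ or disjoint from it.

Choose the most frequent index $i$, keep only the instances having this index, and replace $X$ by $T_i$. At least a fraction $1/(2\nu+1)\ge1/(4\nu)$ of the instances remain. For each of them, retain the candidates below $v$ if $T_i\subseteq X(v)$, and the other candidates otherwise.

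A round reduces $m\ge2$ candidates to at most $2m/3$. Since $(2/3)^hS<3/2$, one candidate remains after $h$ rounds. □

### 3.2 Reaching all levels

The set $X$ could still lie far from the minimizers of an instance. The term $\langle\sigma,u\rangle$ in (2) is there to prevent this. We use the following case of the forbidden intersection theorem.

**Theorem 4 (Frankl and Rödl [12]).** *There is a constant $\alpha>0$ with the following property. Let $p$ be sufficiently large, let $l$ be an integer with $p/8\le l\le p/4$, and let $\mathcal F,\mathcal G\subseteq\{0,1\}^p$. If $\langle\sigma,u\rangle\ne l$ for all $\sigma\in\mathcal F$ and $u\in\mathcal G$, then the product of the densities of $\mathcal F$ and $\mathcal G$ is at most $2^{-\alpha p}$.*

**Proposition 5.** *Let $X\subseteq\{0,1\}^n$ and $\mathcal J\subseteq\mathcal I$ have density at least $\delta$, where $\delta^2>8n2^{-\alpha p}$. There are a vector $\sigma\in\{0,1\}^p$ and a set $Y\subseteq\{0,1\}^q$ of density at least $\delta/4$ such that:*

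1. *for all $y\in Y$ and $j\in\{0,\dots,q\}$, the set $X$ contains a point $(u,y)$ with $\langle\sigma,u\rangle=s-j$;*
2. *the set $\{(a,b):(\sigma,a,b)\in\mathcal J\}$ has density at least $\delta/2$.*

*Proof.* Let $Y_0$ be the set of those $y$ whose section $\{u:(u,y)\in X\}$ has density at least $\delta/2$. By averaging, $Y_0$ has density at least $\delta/2$. Say that $\sigma$ *fails* $y$ if the point required in claim 1 is missing for some $j$.

We have $p/8\le s-j\le p/4$ for all $j$. By Theorem 4, the vectors that fail a given $y\in Y_0$ have density at most $(2n/\delta)2^{-\alpha p}$. Those that fail more than half of $Y_0$ therefore have density at most $(4n/\delta)2^{-\alpha p}<\delta/2$.

The vectors satisfying claim 2 have density at least $\delta/2$, again by averaging. So one of them fails at most half of $Y_0$. Let $Y$ consist of the points of $Y_0$ that it does not fail. □

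## 4 Step II: Building a curve through the level sets

We next show that, for a random $a$, averages over level sets vary almost polynomially with the level. The reason is that a bounded function chosen before $a$ is unlikely to correlate with the high frequencies of $\langle a,y\rangle$. A related smoothness property of inner products is studied in [25].

**Proposition 6.** *Let $Y\subseteq\{0,1\}^q$ have density $\mu>0$, let $U=Y\times\{0,\dots,q\}$, and let $w:U\to\mathbb R^M$ be any map, with $M\ge1$. Put $L_a(y,j)=\langle a,y\rangle-Kj$. For every $a\in\mathcal K^q$ there are a number $\tau(a)\ge0$ and a polynomial curve $\gamma_a$ of degree at most $2n$ such that:*

1. *for every $t\in\mathcal K$, the point $\gamma_a(t)$ is a convex combination of the points $w(y,j)$ in which the pairs with $L_a(y,j)\ne t$ have total weight at most $\tau(a)$;*
2. *for $a$ uniform in $\mathcal K^q$, we have $\mathbb E\,\tau(a)\le4Mn/(\mu K^4)$.*

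*Proof.* Let $m\le M$ be the dimension of the affine hull of $w(U)$. Choose $w_0,\dots,w_m\in w(U)$ spanning a simplex of maximum volume, and write

$$w(y,j)=\sum_{r=0}^m g_r(y,j)\,w_r,\qquad\sum_{r=0}^m g_r(y,j)=1.$$

By Cramer's rule and maximality, $|g_r|\le1$. For an integer $t$, define

$$F_r(t)=2^{-q}\sum_{(y,j)\in U:\ L_a(y,j)=t}g_r(y,j),\qquad\rho(t)=\sum_{r=0}^mF_r(t).$$

Thus $2^q\rho(t)$ is the number of pairs at level $t$.

*The level sets have nearly equal sizes.* Let $\psi(\theta)=\mathbb E\,e^{\mathrm i\theta a_1}$. For $t\in\mathcal K$, the pairs at level $t$ correspond bijectively to the points $y\in Y$ with $\langle a,y\rangle\equiv t\pmod K$. Fourier inversion modulo $K$ gives

$$\eta\triangleq\max_{t\in\mathcal K}\Big|\rho(t)-\frac\mu K\Big|\le\frac1K\sum_{l=1}^{K-1}\Big|2^{-q}\sum_{y\in Y}e^{2\pi\mathrm i l\langle a,y\rangle/K}\Big|.$$

Since $\psi(\pm2\pi l/K)=0$, the terms of each inner sum are orthogonal as functions of $a$. Hence

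$$\mathbb E\,\eta\le2^{-q/2}.\tag{3}$$

*The functions $F_r$ are nearly polynomials.* Put

$$\varphi_r(\theta)=2^{-q}\sum_{(y,j)\in U}g_r(y,j)e^{\mathrm i\theta L_a(y,j)},\quad\text{so that}\quad F_r(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi_r(\theta)e^{-\mathrm i\theta t}\,d\theta.$$

Let $\omega=\pi q/K$. For $\omega\le|\theta|\le\pi$,

$$|\psi(\theta)|\le\frac1{K|\sin(\theta/2)|}\le\frac{\pi}{K|\theta|}\le\frac1q.$$

In $2^q\varphi_r(\theta)$, the coefficient of $e^{\mathrm i\theta\langle a,y\rangle}$ does not depend on $a$ and has modulus at most $q+1$. Expanding the square, we get for these values of $\theta$

$$\mathbb E|\varphi_r(\theta)|^2\le\frac{(q+1)^2}{4^q}\sum_{y,y'\in\{0,1\}^q}\prod_{i=1}^q|\psi(\theta(y_i-y_i'))|=\frac{(q+1)^2}{2^q}(1+|\psi(\theta)|)^q\le\frac{e(q+1)^2}{2^q}.$$

For $|\theta|\le\omega$ and $t\in\mathcal K$, we have $|\theta t|\le\pi q$. Replacing $e^{-\mathrm i\theta t}$ by its Taylor polynomial of degree $2n$ then causes an error of at most $(\pi q)^{2n+1}/(2n+1)!\le2^{-2n}$. Make this replacement in the part of the integral over $[-\omega,\omega]$, discard the rest, and take the real part. The result is a polynomial $P_r$ of degree at most $2n$ such that, for all $t\in\mathcal K$,

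$$|F_r(t)-P_r(t)|\le\varepsilon_r\triangleq\frac1{2\pi}\int_{\omega\le|\theta|\le\pi}|\varphi_r(\theta)|\,d\theta+(q+1)2^{-2n}.$$

The preceding estimate gives

$$\mathbb E\,\varepsilon_r\le2(q+1)2^{-q/2}\le n2^{-q/2}.\tag{4}$$

*The curve.* Let $\varepsilon=\sum_{r=1}^m\varepsilon_r$ and $T=\mu/K+\eta+2\varepsilon$. Define

$$\lambda_r=P_r+\varepsilon_r\quad(1\le r\le m),\qquad\lambda_0=T-\sum_{r=1}^m\lambda_r,\qquad\gamma_a(t)=\frac1T\sum_{r=0}^m\lambda_r(t)w_r.$$

Fix $t\in\mathcal K$ and put $d_r=\lambda_r(t)-F_r(t)$. For $r\ge1$ we have $0\le d_r\le2\varepsilon_r$. Moreover, $\sum_{r=0}^md_r=T-\rho(t)$ lies between $2\varepsilon$ and $2\varepsilon+2\eta$, so $d_0\ge0$ as well. Therefore

$$\gamma_a(t)=\frac1T\Big(2^{-q}\sum_{L_a(y,j)=t}w(y,j)+\sum_{r=0}^md_rw_r\Big)$$

is a convex combination of points of $w(U)$. The second sum has total weight at most $\tau(a)\triangleq2K(\varepsilon+\eta)/\mu$, which proves claim 1. Claim 2 follows from (3), (4) and $K^5\le2^{q/2}$. □

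## 5 Step III: Counting crossings

We can now show that no large set receives a good bound for many instances.

**Proposition 7.** *Let $c_0=\min\{\alpha/2,1/101\}$, and let the convexification have crossing number a most $\chi$. Suppose that $X\subseteq\{0,1\}^n$ and $\mathcal J\subseteq\mathcal I$ have density at least $\delta$, and that $\beta_f(X)>1/K$ for every $f\in\mathcal J$. Then*

$$\delta^2\le N^2\chi\,2^{-c_0n}.$$

*Proof.* The claim holds if $\delta^2\le8n2^{-\alpha p}$. Assume otherwise, and take $\sigma$ and $Y$ from Proposition 5. For each pair $(y,j)\in U=Y\times\{0,\dots,q\}$, fix a point $x(y,j)=(u,y)\in X$ with $\langle\sigma,u\rangle=s-j$. By (2),

$$f_{\sigma,a,b}(x(y,j))=(2L_a(y,j)-2b-1)^2.\tag{5}$$

To make the objectives affine, we pass to the set

$$\widehat C=\{(z,Z): z\in C(X),\ Z\text{ symmetric},\ Z\succeq zz^T\}.$$

It is convex and lies in a space of dimension $M\le N^2$. By Proposition 1 and the Schur complement, its crossing number is at most $\widehat\chi=\chi+N+2$. It contains the points

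$$w(y,j)=\big(z(x(y,j)),\ z(x(y,j))\,z(x(y,j))^T\big).$$

Apply Proposition 6 to this map $w$, which does not depend on $a$ or $b$. Call $a$ *regular* if $\tau(a)\le1/(2n^2K^3)$. Since $Y$ has density at least $\delta/4$, the irregular vectors have density at most $32N^2n^3/(\delta K)$.

Fix a regular $a$. By convexity,

$$\gamma_a(t)\in\widehat C\qquad\text{for all }t\in\mathcal K.\tag{6}$$

We claim that

$$\gamma_a(b+\tfrac12)\notin\widehat C\qquad\text{whenever }(\sigma,a,b)\in\mathcal J\text{ and }b\le K-2.\tag{7}$$

Indeed, for such an instance there is a function $G(z)=z^THz+g^Tz+g_0$, with $H\succeq0$, that represents $f_{\sigma,a,b}$ on $X$ and exceeds $1/K$ throughout $C(X)$. The affine function $\widehat G(z,Z)=\langle H,Z\rangle+g^Tz+g_0$ is at least $G(z)$ on $\widehat C$, so it exceeds $1/K$ there. Its value at $w(y,j)$ is given by (5).

Consider the polynomial

$$R(t)=\widehat G(\gamma_a(t))-(2t-2b-1)^2,$$

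of degree at most $2n$. The values (5) lie in $[0,n^2K^2]$, and so does $(2t-2b-1)^2$ for $t\in\mathcal K$. Claim 1 of Proposition 6 therefore gives

$$|R(t)|\le\tau(a)n^2K^2\le\frac1{2K}\qquad\text{for all }t\in\mathcal K.$$

We extend this bound to the whole interval by the argument of Ehlich and Zeller [8]. Let $B$ be the maximum of $|R|$ on $[0,K-1]$. Markov's inequality for polynomials gives $|R'|\le2(2n)^2B/(K-1)\le B$ on this interval. Every point is within $1/2$ of an integer, so $B\le1/(2K)+B/2$, that is, $B\le1/K$. In particular,

$$\widehat G(\gamma_a(b+\tfrac12))=R(b+\tfrac12)\le1/K,$$

which proves (7).

The set $\gamma_a^{-1}(\widehat C)$ is a union of at most $2n\widehat\chi$ intervals. By (6) and (7), at most $2n\widehat\chi-1$ values $b\le K-2$ satisfy $(\sigma,a,b)\in\mathcal J$. Including $b=K-1$, there are at most $2n\widehat\chi$ such values for each regular $a$. Comparison with claim 2 of Proposition 5 yields

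$$\frac\delta2\le\frac{32N^2n^3}{\delta K}+\frac{2n(\chi+N+2)}K.$$

Hence $\delta^2\le70n^3N^2\chi/K$. Since $K\ge2^{n/100-2}$, the result follows. □

*Proof of Theorem 2.* Let $c=c_0/13$ and $S=2^{cn/\log\nu}$. Let $\mathcal J$ be the set of instances that have a tree with at most $S$ leaves and value larger than $2^{-cn}$. Denote its density by $\xi$, and assume $\xi>0$.

Apply Proposition 3 to these trees. As $h\le2\log S$ and $4\nu\le\nu^2$, we have $(4\nu)^h\le2^{4cn}$. The resulting sets $X$ and $\mathcal J'$ therefore have density at least $\delta=\xi2^{-4cn}$ in $\{0,1\}^n$ and $\mathcal I$, respectively. By (1), every $f\in\mathcal J'$ satisfies $\beta_f(X)>2^{-cn}\ge1/K$.

Proposition 7 gives $\delta^2\le2^{3cn-c_0n}=2^{-10cn}$. Thus $\xi\le2^{-cn}$. □

**Remark 1.** Only the number of branching variables enters the exponent. For example, one may use a Lasserre relaxation of sufficiently small linear order at each node and branch on the original variables. The tree then has $2^{\Omega(n/\log n)}$ leaves, and the same is true if all their products of bounded degree are also available for branching.

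**Remark 2.** Some other solver features reduce to Definition 3. Fixing a variable by reduced costs is a branching in which one child is discarded at once. Disjunctions on a bounded number of branching variables, with polynomially bounded integer coefficients, are obtained by adding all the corresponding linear forms as branching variables. This changes $\log\nu$ by a constant factor only.

## 6 The case of quadratization schemes

In the schemes of [5], every variable represents a monomial. We show that the bound can then be raised to nearly $2^n$, even if the scheme depends on the instance.

Let $\mathcal E$ be a family of $N$ nonempty subsets of $[n]$ that contains the singletons, and put $z_E(x)=\prod_{i\in E}x_i$ for $E\in\mathcal E$. All variables are available for branching. For nonempty $X$, let $C(X)$ consist of the points of the box $B(X)$ that satisfy

$$z_E\le z_{E'},\qquad z_E\le z_{E''},\qquad z_E\ge z_{E'}+z_{E''}-1\tag{8}$$

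for all $E,E',E''\in\mathcal E$ with $E=E'\cup E''$, and let $C(\emptyset)=\emptyset$. Thus all decompositions, disjoint or not, are used together. With the bound of Definition 2, this covers QCR and PQCR reoptimized at every node. It also covers the linearizations of the quadratic reformulations in [5], once the linearized products are included in $\mathcal E$.

We need the following known result.

**Theorem 8 (Grigoriev [15], Laurent [21]).** *For each $r\ge1$ there is a linear functional $\Lambda$ on the real functions on $\{0,1\}^{2r+1}$ such that $\Lambda(1)=1$, $\Lambda(g^2)\ge0$ for all polynomials $g$ of degree at most $r$, and $\Lambda\big((2\sum_ix_i-2r-1)^2\big)=0$.*

**Theorem 9.** *Let $n\ge3$ be odd, and let $f=(2\sum_{i=1}^nx_i-n)^2$, whose minimum is 1. For every family $\mathcal E$ as above, every tree of positive value for $f$ has at least $2^n/N^{26\log n}$ leaves.*

*Proof.* Let the tree have $S$ leaves, and put $r=\lceil\log N\rceil$. We may assume $2r+1\le n$, since otherwise the claimed bound is less than 1. We may also assume that each branching separates $z_E=0$ from $z_E=1$ for some $E$. We identify binary vectors with subsets of $[n]$.

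Consider a set $x$ of size $(n+1)/2+r$, and let $v$ be its leaf. Let $W_v\subseteq x$ be the union of the sets $E$ for which $z_E$ is fixed to 1 on the path to $v$. Start from $D=x\setminus W_v$. As long as $D$ is nonempty and some $E\in\mathcal E$ with $E\subseteq x$ satisfies $|E\cap D|\ge|D|/8$, replace $D$ by $D\setminus E$. This process stops after at most $1+\log_{8/7}n\le6\log n$ steps.

We claim that the final set $D$ has at most $2r$ elements. Suppose not, and choose a uniformly random subset $F\subseteq D$ of size $2r+1$. For each $E\in\mathcal E$ with $E\subseteq x$,

$$\Pr\big[|E\cap F|>r\big]\le\binom{2r+1}{r+1}8^{-(r+1)}<2^{-r}.$$

Since $N\le2^r$, we can fix $F$ so that $|E\cap F|\le r$ for all these sets.

The subcube $Q=\{x':x\setminus F\subseteq x'\subseteq x\}$ is contained in $X(v)$. Indeed, the sets fixed to 0 on the path are not contained in $x$, and those fixed to 1 are contained in $x\setminus F$. On $Q$, every $z_E$ has degree at most $r$ in the variables of $F$, and

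$$f=\Big(2\sum_{i\in F}x_i-2r-1\Big)^2.$$

Apply Theorem 8 on $Q$, and put $\bar z_E=\Lambda(z_E)$. The slack of each inequality defining $C(X(v))$ is a 0/1-valued function of degree at most $r$ on $Q$. It equals its own square, so $\Lambda$ is nonnegative on it. Hence $\bar z\in C(X(v))$.

Any convex quadratic $G$ is the sum of $G(\bar z)$, a linear form in $z-\bar z$, and squares of such forms. If $G$ represents $f$ on $X(v)$, applying $\Lambda$ gives $G(\bar z)\le\Lambda(f)=0$. So $\beta_f(X(v))\le0$, a contradiction. This proves the claim.

The set $x$ is the union of $W_v$, of at most $6\log n$ members of $\mathcal E$, and of at most $2r$ further elements. Counting the possibilities, we obtain

$$\frac{2^n}{(n+1)^{r+1}}\le\binom n{(n+1)/2+r}\le S\,(N+1)^{6\log n}(n+1)^{2r}.$$

Finally, $N\ge n\ge3$ implies $N+1\le N^2$, $n+1\le n^2$ and $3r+1\le7\log N$. Hence $2^n\le S\,N^{12\log n}\,n^{14\log N}=S\,N^{26\log n}$. □

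For $N=n^{O(1)}$ the bound is $2^{n-O(\log^2n)}$, and it remains $2^{n-o(n)}$ whenever $\log N=o(n/\log n)$. Complete enumeration uses $2^n$ leaves.

## 7 Conclusion

Reformulation, convexification and branching can compensate for each other's weaknesses, as Example 1 and the experiments in [5] show. Theorem 2 limits what they can achieve together. If the formulation has polynomial size and moderate degree, and is chosen before the coefficients are known, then branching on its variables takes nearly exponential time on some quadratic polynomials. For schemes of polynomial size, Theorem 9 shows that the worst case is essentially complete enumeration.

Two questions remain open. We do not know whether the factor $\log\nu$ in Theorem 2 can be removed; it is lost in Proposition 3. We also do not know whether a similar theorem holds for arbitrary disjunctions, or for cutting planes that depend on the instance. Other instances would be needed, since the disjunction $L\le b$ or $L\ge b+1$ proves $f_{\sigma,a,b}\ge1$ in one step. For the polynomials (2), it is precisely this use of the coefficients that a fixed formulation cannot replace.
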